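\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE\bf Lane Guidance for a Congested Bidirectional Pedestrian Cyclic Corridor: Shock-Free Clearing under Heavy Load and Fast Lane Changing, and Actuator Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onecolumn
\maketitle

\begin{abstract}
We consider a nonlinear two-lane, bidirectional pedestrian model on a cycle of corridors with an exit at every junction. The only control is a bias on lane changes. The arrivals that sustain free flow may also sustain congested equilibria, at which the equations can be elliptic. We ask whether guidance can bring such an equilibrium back to free flow. Suppose that the two lanes carry different relative loads, that each congested lane accepts lane changes up to its jam density but could not carry the whole demand of its corridor, and that guidance may vary in space and time on a neighborhood of the congested corridors. For sufficiently fast lane changing, we prove that the congestion can be cleared in finite time, without shocks and without restricting arrivals, if and only if an explicit capacity inequality holds at both ends of every congested lane. A feedback makes the closed loop well posed along the whole maneuver. We also solve the local placement problem, for any lane-changing rate, at equilibria with unequal loads and simple characteristic speeds in each lane. Finite-time stabilization is possible if the guidance region covers the elliptic corridors and touches every junction where a lane changes type. Otherwise, existence or uniqueness of classical solutions fails. At an elliptic equilibrium, no finite number of spatially uniform guidance patches restores even the local existence of Lipschitz solutions.
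\end{abstract}

\section{Introduction}
Crowd management matters most once a facility is congested, and congestion is also where macroscopic counterflow models are hardest to analyze. Since the work of Bick and Newell~\cite{BN}, bidirectional Lighthill-Whitham-Richards models have been known to lose hyperbolicity at high density; see also~\cite{ADM,GM}. Their initial-value problem is then ill posed.

Braun and Bekiaris-Liberis~\cite{BB} adapted the two-lane model of~\cite{ADM} to a cycle of corridors and introduced a control that only biases lane choice. For the linearization at the free-flow equilibrium, they proved that two generic guidance patches satisfy the Fattorini-Hautus condition, provided the two lane pressures differ in the actuated corridor. They left feedback design open, as well as the congested and mixed regimes, for which they expected additional hyperbolicity and boundary compatibility assumptions to be required.

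The closest control results do assume hyperbolicity. Linear networks are stabilized in~\cite{BAB}, and linearized two-lane congested traffic in~\cite{YK}. Quasilinear systems are controlled locally from the boundary in~\cite{LR}, also with a vanishing speed in~\cite{CGW}, and by a reduced number of internal controls in~\cite{ACO}. Large transfers are known for the Saint-Venant system with boundary controls~\cite{GL}, including transfers between subcritical and supercritical flow~\cite{Gugat}, and for scalar laws with boundary and source controls~\cite{AN}. Our problem has no boundary control and half as many inputs as equations. Moreover, the state must leave an elliptic region, and a characteristic speed must change sign at a junction.

We show that lane guidance can overcome these difficulties if it is allowed to vary in space. Throughout, each junction has an exit and the lanes of a guided corridor have unequal loads. Theorem~\ref{thm:main} concerns heavily loaded corridors whose congested lanes accept lane changes up to the jam density. For fast lane changing, it gives a necessary and sufficient condition for steering a congested or mixed equilibrium to free flow along a classical solution. Neither hyperbolicity nor boundary compatibility is assumed at the initial equilibrium, since both are restored by feedback. Theorem~\ref{thm:place} determines where guidance must act for local stabilization of the nonlinear model, at any lane-changing rate, when no lane has a double characteristic speed.

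Our starting point is that the determinant identity in the proof of the main theorem of~\cite{BB} has a global nonlinear counterpart. Wherever the pressures differ, the system is flat in the sense of~\cite{FLMR}, with the cumulative counts~\cite{Newell} of the two walking directions as flat outputs. We combine this fact with the sideways construction of Li and Rao~\cite{LR}, with deformation along steady states as in~\cite{CT,GL}, and with the logarithmic cutoffs used by B\"ar and Hanke~\cite{BH} to prove Gromov's local flexibility lemma.

Section~\ref{sec:model} recalls the model and describes its congested equilibria. Section~\ref{sec:flat} gives the flat formulation and three lemmas whose proofs are in the Appendix. The theorems are proved in Section~\ref{sec:main} and applied to the example of~\cite{BB} in Section~\ref{sec:example}. Section~\ref{sec:conclusion} lists what remains open.

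\paragraph*{Notation}
Smooth means $C^\infty$. Regularity and norms are understood on each closed corridor, and the corridor index is dropped when possible. We set $D=\diag(1,-1)$, $B=\col(I_2,-I_2)$ and $\Pi=(I_2,I_2)$. Superscripts $\sL$ and $\sR$ denote the left and right sides of a junction.

\section{Pedestrian Model}\label{sec:model}
\subsection{Pedestrian Dynamics}
The model is that of~\cite{BB}. There are $N\ge2$ corridors $[0,L_e]$, indexed modulo $N$. In lane $k\in\{1,2\}$, the densities of the two walking directions form the vector $\rho_k=\col(\rho_{k,+},\rho_{k,-})$. The total density, walking speed and unsigned flux of the lane are
\[
R_k=\rho_{k,+}+\rho_{k,-},\qquad v_k=V-M_kR_k,\qquad \varphi_k=v_k\rho_k,
\]
where $M_k=M_{e,k}>0$. With $\rho=\col(\rho_1,\rho_2)$ and $F=\col(D\varphi_1,D\varphi_2)$, the dynamics are
\begin{equation}\label{eq:pde}
\partial_t\rho+\partial_xF(\rho)=BS(\rho,\eta).
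\end{equation}
The guidance $\eta=\col(\eta_+,\eta_-)$ enters through
\begin{equation}\label{eq:S}
S_\alpha=\lambda_0\bigl[\chi(R_1)\sigma(-d_\alpha)\rho_{2,\alpha}-\chi(R_2)\sigma(d_\alpha)\rho_{1,\alpha}\bigr],\qquad
d_\alpha=\frac{M_1R_1-M_2R_2+\eta_\alpha}{\theta}.
\end{equation}
Here $\lambda_0,\theta>0$, $\sigma(d)=1/(1+\mathrm e^{-d})$, $\chi(R)=1-R/\rho^\star$, and $\rho^\star>V/(2M_k)$. States belong to the open set $\cU=\cU_e$ on which all four densities are positive and $R_k<\min(\rho^\star,V/M_k)$.

We introduce the capacity $C_k=V^2/(4M_k)$, the throughput $Q_k=\varphi_{k,+}+\varphi_{k,-}$, the load $q_k=Q_k/C_k$, and the variable $y_k=1-2M_kR_k/V\in(-1,1)$. They satisfy
\begin{equation}\label{eq:y}
q_k=1-y_k^2,\qquad R_k=\frac{2C_k}{V}(1-y_k),\qquad \rho_k=\frac{2\varphi_k}{V(1+y_k)}.
\end{equation}
A lane is \emph{free}, \emph{sonic} or \emph{congested} according as $y_k>0$, $y_k=0$ or $y_k<0$. A state is free if both lanes are. On each nonsonic branch, $\rho_k$ is a smooth function of $\varphi_k$.

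\subsection{Guidance Zones and Junctions}
The junction between corridors $e$ (left) and $e+1$ (right) has a continuation ratio $p=p_e$ and constant arrivals $\bar g_{k,\alpha}\ge0$. Its conditions are
\begin{equation}\label{eq:junction}
\varphi^\sR_{k,+}=p\,\varphi^\sL_{k,+}+\bar g_{k,+},\qquad
\varphi^\sL_{k,-}=p\,\varphi^\sR_{k,-}+\bar g_{k,-},\qquad k=1,2.
\end{equation}
Differences of signed fluxes are thus transmitted from left to right by $\cT=\diag(p,1/p)$. We also write $\cT$ for its lane-by-lane action on $\R^4$.

The guidance region $\omega$ is a nonempty finite union of closed subintervals of corridors, each of positive length. Its interior relative to the closed corridors is $\omega^\circ$. On $\omega$, the input may depend on both $t$ and $x$. In~\cite{BB}, it is instead constant in $x$ on each of finitely many intervals. We call that \emph{patch guidance}.

\subsection{Equilibria and Assumptions}
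\begin{assumption}\label{ass:model}
All $p_e$ lie in $(0,1)$. The unique constant fluxes $\bar\varphi_{e,k}$ that solve~\eqref{eq:junction} have positive entries and loads $\bar q_{e,k}<1$. In every corridor that meets $\omega$, $\bar q_{e,1}\neq\bar q_{e,2}$.
\end{assumption}

These are the assumptions of~\cite{BB}, with an exit required at each junction and the non-degeneracy condition required in each guided corridor.

An \emph{equilibrium} $\bar\rho$ is a choice of constant states $\bar\rho_e\in\cU_e$ with fluxes $\bar\varphi_{e,k}$. It is determined by the signs in $\bar y_{e,k}=\pm(1-\bar q_{e,k})^{1/2}$, so there are up to $4^N$ equilibria. The one studied in~\cite{BB}, with all lanes free, is denoted by $\bar\rho^{\rm f}$. Each equilibrium has a unique nominal guidance $\bar\eta$ such that $S(\bar\rho,\bar\eta)=0$.

Fix an equilibrium $\bar\rho$. A \emph{trajectory} is a $C^1$ solution of~\eqref{eq:pde},~\eqref{eq:junction}, with values in $\cU$, whose guidance equals $\bar\eta$ outside $\omega$. A \emph{steady state} is a time-independent trajectory. A $C^1$ profile is \emph{compatible} with a guidance $\eta^0(x)$ if it satisfies~\eqref{eq:junction} and the time derivative of~\eqref{eq:junction}, where $\partial_t\rho$ is computed from~\eqref{eq:pde} with $\eta=\eta^0$. Unless otherwise stated, $\eta^0=\bar\eta$.

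\section{Flat Formulation}\label{sec:flat}
\subsection{Characteristic Speeds}
The Jacobian of $F$ is $A=\diag(A_1,A_2)$, where
\[
A_k=\begin{bmatrix}v_k-M_k\rho_{k,+}&-M_k\rho_{k,+}\\ M_k\rho_{k,-}&-v_k+M_k\rho_{k,-}\end{bmatrix},\qquad \det A_k=-Vv_ky_k.
\]
The discriminant of $A_k$ is
\begin{equation}\label{eq:disc}
\Delta_k=M_k^2(\rho_{k,+}-\rho_{k,-})^2+4Vv_ky_k.
\end{equation}
A nonsonic lane with $\Delta_k\ne0$ therefore has one of four \emph{types}. It is free, with speeds of opposite signs; congested with two positive speeds; congested with two negative speeds; or congested and elliptic, when $\Delta_k<0$. For a sonic lane, $\Ran A_k=\R\col(1,1)$.

A characteristic component is \emph{incoming} at a junction if it travels from the junction into a corridor. If a lane has the same non-elliptic type on both sides, then~\eqref{eq:junction} can be solved locally for its two incoming components. For a congested lane this holds because both lie on the same side and $A_k$ is invertible. For a free lane, the positive speed $c$ has the eigenvector $\col(1,a)$, where
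\[
a=\frac{M_k\rho_{k,-}}{c+v_k-M_k\rho_{k,-}}>0,\qquad c(1-a)=Vy_k(1+a).
\]
Hence $0<a<1$. Symmetrically, the negative speed has the eigenvector $\col(b,1)$ with $0<b<1$. The vectors $\col(1,a^\sR)$ and $\cT\col(b^\sL,1)$ are independent, since their determinant is $1/p-pa^\sR b^\sL>0$.

We use the following classical facts, referred to as (H). Consider a quasilinear system with real eigenvalues and a basis of eigenvectors, all smooth. It is posed on the line, or on intervals with noncharacteristic ends and boundary conditions solvable for the incoming components. Fix a smooth solution with bounded derivatives and a bounded range of the evolution variable. Then compatible $C^1$-small perturbations of the data and of the source give a unique $C^1$ solution. Its deviation is at most a constant times the perturbation, and the constants are uniform under uniform bounds on the system. Perturbations travel at finite speed, and smooth Cauchy problems have smooth solutions~\cite{LY,LR,Wang}. The same existence and stability statement holds in $H^2$, where a smooth symmetrizer suffices away from the ends~\cite{Kato},~\cite[Appendix~B]{BC}.

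\subsection{Cumulative Counts}
Let $m=\Pi\rho$ and $\Phi=\Pi F(\rho)$ be the densities and signed fluxes of the two directions, summed over the lanes. Equation~\eqref{eq:pde} implies
\begin{equation}\label{eq:cons}
\partial_tm+\partial_x\Phi=0.
\end{equation}
Since $\partial S_\alpha/\partial\eta_\alpha<0$, a $C^1$ solution of~\eqref{eq:cons} solves~\eqref{eq:pde} for some guidance if and only if
\begin{equation}\label{eq:rate}
-\lambda_0\chi(R_2)\rho_{1,\alpha}<(\partial_t\rho_1+D\partial_x\varphi_1)_\alpha<\lambda_0\chi(R_1)\rho_{2,\alpha},\qquad\alpha\in\{+,-\}.
\end{equation}
That guidance is then a smooth function of $\rho$ and of the middle term of~\eqref{eq:rate}. We call a state \emph{flat} if $y_1\neq y_2$, that is, if the pressures $M_kR_k$ differ.

\begin{lemma}\label{lem:flat}
On each of the sets $\cU\cap\{y_1>y_2\}$ and $\cU\cap\{y_1<y_2\}$, the map $\rho\mapsto(m,\Phi)$ is a diffeomorphism onto an open subset of $\R^4$.
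\end{lemma}
\begin{proof}
The pair $(m,\Phi)$ gives $R_1+R_2$ and $Q_1+Q_2$. By~\eqref{eq:y}, these give the mean and variance of $(y_1,y_2)$ with weights $C_1,C_2$. Once the sign of $y_1-y_2$ is fixed, $y_1,y_2$ and hence $v_1,v_2$ are recovered smoothly. Finally, $\rho_1=(D\Phi-v_2m)/(v_1-v_2)$ and $\rho_2=m-\rho_1$. The map thus has a smooth left inverse, and the dimensions agree.
\end{proof}

Solutions of~\eqref{eq:cons} have the form $(m,\Phi)=(-\partial_x\psi,\partial_t\psi)$, where $\psi(t,x)\in\R^2$ is the cumulative count. By Lemma~\ref{lem:flat}, nearby solutions with flat values can be glued by applying a partition of unity to their counts.

Flatness cannot be kept throughout the clearing of a corridor whose two lanes are congested. Indeed, $(y_1,y_2)$ must move to its opposite, so $y_1-y_2$ vanishes at some time at every point. We will arrange that this happens only at free states. This motivates the following definition.

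A point $x$ of a profile is \emph{active} if $x\in\omega^\circ$ and the state there is flat. It is \emph{passive} if each $A_k$ has two distinct, real, nonzero eigenvalues. A point may be both. A profile is \emph{regular} if each point is active or passive, some point is active, and each junction satisfies one of the following conditions.
\begin{itemize}
\item[(J1)] Both traces are passive, and each lane has the same type on both sides.
\item[(J2)] One trace is passive, and the other is active with no sonic lane.
\item[(J3)] Both traces are active.
\end{itemize}
Regularity is preserved by uniformly small perturbations. A trajectory is regular if its profile is regular at each time.

\subsection{Steering, Tracking and Boundary Maneuvers}
Assumption~\ref{ass:model} is in force in the next three lemmas.

\begin{lemma}[Local steering]\label{lem:steer}
Let $\rho^{\rm b}$ be a smooth regular steady state. There are $T,C>0$ with the following properties.
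\begin{itemize}
\item[(a)] Any two smooth steady states $\rho^0,\rho^1$ that are sufficiently $C^2$-close to $\rho^{\rm b}$ are joined by a smooth regular trajectory on $[0,T]$, stationary near $t=0$ and $t=T$.
\item[(b)] If $\rho^{\rm b}=\bar\rho$, any compatible $\rho^0$ that is sufficiently $C^1$-close to $\bar\rho$ is joined to $\rho^1=\bar\rho$ by a regular trajectory on $[0,T]$, stationary near $t=T$, with $\|\rho-\bar\rho\|_{C^1}\le C\|\rho^0-\bar\rho\|_{C^1}$.
\end{itemize}
\end{lemma}

An open-loop input is of little use for an ill-posed system. The next lemma implements any regular trajectory by feedback.

\begin{lemma}[Well-posed tracking]\label{lem:track}
Let $\hat\rho$ be a regular trajectory on $[0,T]$ with guidance $\hat\eta$. There are finitely many switching times $t_i$ and a feedback, defined for $\rho$ near $\hat\rho$ in $C^1$ by
\begin{equation}\label{eq:feedback}
S(\rho,\eta)=S(\rho,\hat\eta)+K_i(x,\rho)\,\partial_x(\rho-\hat\rho)+b_i(x),\qquad t_i\le t<t_{i+1},
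\end{equation}
with the properties below. The terms $K_i,b_i$ vanish outside $\omega$, and $b_i$ is linear in the values of $\partial_x(\rho-\hat\rho)$ sampled at guided corridor ends at the times $t_0,\dots,t_i$.
\begin{itemize}
\item[(a)] The only $C^1$ closed-loop solution starting from $\hat\rho(0)$ is $\hat\rho$.
\item[(b)] If $\hat\rho$ is smooth, every profile that is compatible with $\hat\eta(0)$ and sufficiently $H^2$-close to $\hat\rho(0)$ gives a unique closed-loop solution in $C([0,T];H^2)$, and $\|\rho(t)-\hat\rho(t)\|_{H^2}\le C\|\rho(0)-\hat\rho(0)\|_{H^2}$.
\end{itemize}
\end{lemma}

The last lemma realizes a large change of a boundary trace within an arbitrarily small region. Fix a smooth $\gamma:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and set
\[
\gamma_\varepsilon(\nu)=\gamma(1+\varepsilon\log\nu),\qquad\gamma_\varepsilon(0)=0,\qquad s_\varepsilon(t)=\operatorname{sign}(t)\,\gamma_\varepsilon(|t|).
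\]
The function $s_\varepsilon$ is smooth, vanishes near $0$, and equals $\pm1$ for $\pm t\ge1$.

\begin{lemma}[Boundary maneuver]\label{lem:burst}
Let $Y:[0,1]\to\cU$ be a smooth path of flat states. Let $\Lambda(s,\xi)$ be continuous on $[-1,1]\times[0,1]$, smooth on each of the halves $s\le0$ and $s\ge0$, and independent of $\xi$ near $\xi=0$. Suppose that each value of $\Lambda$ is flat or free, and that
\[
\Phi(\Lambda(s,\xi))=\Phi(Y(|s|)),\qquad \Lambda(s,\xi)=Y(|s|)\ \text{ if } s=-1\text{ or }\xi\ge\tfrac12.
\]
Then, for all small $\varepsilon>0$ and all $\ell>0$, equation~\eqref{eq:cons} has a smooth solution $\rho$ on $\R\times[0,\infty)$, with flat or free values, such that:
\begin{itemize}
\item[(a)] $\rho(t,0)=\Lambda(s_\varepsilon(t/\ell),0)$ for all $t$;
\item[(b)] $\rho=Y(1)$ for $t\le-2\ell$, and also for $x\ge2\ell$;
\item[(c)] for $t\ge2\ell$, $\rho$ is independent of $t$, constant near $x=0$, and within $O(\varepsilon)$ of the set $\Lambda(\{1\}\times[0,1])$.
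\end{itemize}
\end{lemma}

The same holds on $x\le0$, by reflecting $x$ and exchanging the walking directions. The three proofs are given in Appendices~\ref{app:steer},~\ref{app:track} and~\ref{app:burst}.

\section{Main Results}\label{sec:main}
\subsection{Clearing Congestion}
At a junction, the capacities of lane $k$ left over by the external arrivals are
\[
\widehat C^\sL_k=C^\sL_k-\bar g_{k,-},\qquad\widehat C^\sR_k=C^\sR_k-\bar g_{k,+}.
\]
The junction capacity condition for $\bar\rho$ requires that, at every junction and for $k=1,2$,
\begin{equation}\tag{JC}\label{eq:JC}
\begin{aligned}
p\,\widehat C^\sL_k&<\widehat C^\sR_k&&\text{if lane $k$ is congested on the left,}\\
p\,\widehat C^\sR_k&<\widehat C^\sL_k&&\text{if lane $k$ is congested on the right.}
\end{aligned}
\end{equation}

\begin{theorem}[Shock-free clearing]\label{thm:main}
Let Assumption~\ref{ass:model} hold, and let $\bar\rho\neq\bar\rho^{\rm f}$ be an equilibrium. For every congested lane $(e,k)$, suppose that
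\begin{equation}\label{eq:heavy}
\bar Q_{e,1}+\bar Q_{e,2}>C_{e,k},\qquad V/M_{e,k}\le\rho^\star,
\end{equation}
and that $\omega$ contains corridor $e$ and the adjoining ends of corridors $e\pm1$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For some $\lambda_0>0$, a trajectory joins $\bar\rho$ to $\bar\rho^{\rm f}$ in finite time.
\item[(ii)] Condition~\eqref{eq:JC} holds.
\item[(iii)] For every sufficiently large $\lambda_0$, a smooth regular trajectory joins $\bar\rho$ to $\bar\rho^{\rm f}$ in finite time.
\end{itemize}
For $\lambda_0$ as in (iii), the feedback~\eqref{eq:feedback} makes the closed loop well posed in $H^2$ along this trajectory. Moreover, every compatible profile sufficiently $C^1$-close to $\bar\rho$ can be steered exactly to $\bar\rho^{\rm f}$.
\end{theorem}

Rescaling $(t,x)$ shows that increasing $\lambda_0$ is equivalent to increasing all the lengths $L_e$ by the same factor. The theorem therefore also applies to long corridors with a fixed $\lambda_0$.

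\begin{proof}
For lane $k$ at a junction, set $a=\varphi^\sL_{k,+}>0$ and $b=\varphi^\sR_{k,-}>0$. By~\eqref{eq:junction}, these two numbers determine the fluxes of the lane on both sides, and
\begin{equation}\label{eq:ab}
Q^\sL_k=a+pb+\bar g_{k,-},\qquad Q^\sR_k=pa+b+\bar g_{k,+}.
\end{equation}
Assume (i), and let the lane be initially congested on the left. At some time $y_k^\sL=0$, so that $a+pb=\widehat C_k^\sL$. Since $Q_k^\sR\le C_k^\sR$ at all times,
\[
\widehat C^\sR_k\ge pa+b>p(a+pb)=p\,\widehat C^\sL_k.
\]
The other side is symmetric, which proves (ii). Clearly (iii) implies (i).

Assume (ii). We first clear the ends of the corridors, and then their interiors. Until Step~5, we only impose~\eqref{eq:junction} and~\eqref{eq:cons}.

\emph{Step 1: Switching one trace.}
Suppose that the traces at a junction have the equilibrium fluxes, corresponding to $(\bar a,\bar b)$ in lane $k$, and that this lane is congested on the left. On the segment $a+pb=\widehat C^\sL_k$, $a,b>0$, the quantity $pa+b$ ranges over an open interval. Its lower end $p\widehat C_k^\sL$ is less than $\widehat C_k^\sR$ by~\eqref{eq:JC}. Its upper end exceeds $p\bar a+\bar b$, because the segment contains a multiple of $(\bar a,\bar b)$ by a factor greater than one. Hence there is a point $(a^*,b^*)$ of the segment at which
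\[
q_k^\sL=1,\qquad \bar q_k^\sR<q_k^\sR<1.
\]
We choose it so that $q_k^\sR$ also differs from the equilibrium load of the other lane on the right. For $s\in[-1,1]$, put
\begin{equation}\label{eq:switch}
(a,b)(s)=(1-s^2)(a^*,b^*)+s^2(\bar a,\bar b),\qquad y_k^\sL(s)=s\,|\bar y_k^\sL|,
\end{equation}
and keep the right trace on its branch. By~\eqref{eq:y} and~\eqref{eq:ab}, this is a smooth path of traces satisfying~\eqref{eq:junction}. It \emph{switches} the left trace of lane $k$ from congested to free. Loads never fall below their equilibrium values, and all fluxes return to equilibrium at $s=1$. A right trace is switched symmetrically.

\emph{Step 2: Ordering the switches.}
Call a side of a junction \emph{full} if both of its lanes are congested. At each junction we repeat the following \emph{move} until all traces are free.
\begin{itemize}
\item If both sides are full and their more loaded lanes differ, switch these two lanes simultaneously, each on its own side.
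\item Otherwise, if some side is full, switch the more loaded lane of that side.
\item If no side is full, switch any congested trace.
\end{itemize}
During a move, the more loaded lane of a full side stays strictly more loaded. In the first case, the difference of the loads is affine in $s^2$ and positive at $s^2=0$ and $s^2=1$. In the second case, the larger load does not drop below its initial value and the smaller one is constant.

\emph{Step 3: Realizing a move.}
Suppose that the current profile is stationary, and constant on each side near the junction. Let $z(s)$ be the path of traces on one side. We construct data $Y,\Lambda$ for Lemma~\ref{lem:burst} with $\Lambda(s,0)=z(s)$. To \emph{transfer a fraction $\tau$} from lane $j$ to lane $k$ means to replace $(\varphi_k,\varphi_j)$ by $(\varphi_k+\tau\varphi_j,(1-\tau)\varphi_j)$. This preserves $\Phi$. Fix a smooth $\vartheta:[0,1]\to[-1,1]$ equal to $1$ near $0$ and to $-1$ on $[\frac12,1]$. There are three cases.

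(a) \emph{Lane $k$ is switched on this side.} Let $j$ be the other lane. For $s\le0$, the state $z(s)$ is flat. Indeed, either lane $j$ is free and $y_k\le0<y_j$, or $y_j<y_k$ by Step~2. Set $Y(\nu)=z(-\nu)$, and $\Lambda(s,\xi)=z(s)$ for $s\le0$. For $s\ge0$, obtain $\Lambda(s,\xi)$ from $z(s)$ by transferring a fraction $\tau$ from lane $j$ to lane $k$, keeping lane $j$ on its branch, where
\[
\tau=\frac{C_k\,s^2\bar y_k^2\,(1-\vartheta(\xi)^2)}{Q_j(z(s))},\qquad y_k=s\,|\bar y_k|\,\vartheta(\xi).
\]
These values are consistent with~\eqref{eq:y}. We have $\tau<1$, because~\eqref{eq:heavy} gives $C_k\bar y_k^2=C_k-\bar Q_k<\bar Q_j\le Q_j(z(s))$. If lane $j$ is free, the resulting state is flat or free. If lane $j$ is congested, then
\[
-1<y_j\le y_j(z(s))<-s|\bar y_k|\le y_k,
\]
so the state is flat, and it belongs to $\cU$ by the second inequality in~\eqref{eq:heavy}.

(b) \emph{No lane is switched on this side, and some lane is congested.} Then $z$ is even in $s$. It is flat, either because the signs of $y_1,y_2$ differ or by Step~2. Take $Y=z|_{[0,1]}$ and $\Lambda(s,\xi)=z(s)$.

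(c) \emph{Both lanes are free on this side.} Again $z$ is even. Let $k$ be the more loaded lane at equilibrium and $j$ the other one. For $\nu\in[0,1]$, consider the fractions $\tau\in[0,1)$ whose transfer from $j$ to $k$ in $z(\nu)$ gives $q_j<q_k<1$. They form a nonempty interval: if $\tau=0$ fails, the loads become equal at a value below one as $\tau$ increases. An admissible fraction remains admissible for nearby $\nu$. A partition of unity thus gives a smooth choice $\tau(\nu)$ with $\tau(1)=0$. Let $Y(\nu)$ be the resulting free state, and obtain $\Lambda(s,\xi)$ from $z(s)$ by transferring the fraction $\tau(|s|)(1-\vartheta(\xi))/2$.

Apply Lemma~\ref{lem:burst} on both sides with the same small $\varepsilon$ and $\ell$. We take $\ell$ so small that the maneuver takes place inside $\omega^\circ$, near the junction, where the current profile is constant. The traces satisfy~\eqref{eq:junction} exactly. The final profile is again stationary and constant near the junction, and has the same $\Phi$ as before. We can therefore perform all moves at all junctions, one after another. Call the resulting stationary profile $\tilde\rho$. It equals $\bar\rho^{\rm f}$ near every junction and outside $\omega$.

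\emph{Step 4: Clearing the interiors.}
In corridor $e$, the states with $\Phi=\Phi(\bar\rho_e)$ lie over the ellipse
\[
C_1y_1^2+C_2y_2^2=C_1+C_2-\bar Q_1-\bar Q_2 .
\]
By Step~2, both ends of the corridor switch their lanes in the same order. The paths $\Lambda(1,\cdot)$ used at the two ends therefore project onto the same closed arc, from $(\bar y_1,\bar y_2)$ to $(|\bar y_1|,|\bar y_2|)$. This arc is at most half of the ellipse, and is a point if the corridor was free. Enlarge it slightly to an open arc $\Gamma_e$ over which states remain in $\cU$ and are flat or free. Let $\Sigma_e$ be the set of states with $\Phi=\Phi(\bar\rho_e)$ lying over $\Gamma_e$. If the parameters $\varepsilon$ were small enough, $\tilde\rho_e$ takes its values in $\Sigma_e$.

Over a point of $\Gamma_e$, the positive $2\times2$ matrix $(\varphi_{k,\alpha})$ has prescribed row and column sums. Such matrices form an open segment, which
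\[
\log\frac{\varphi_{1,+}\varphi_{2,-}}{\varphi_{1,-}\varphi_{2,+}}
\]
maps diffeomorphically onto $\R$. Thus $\Sigma_e$ is diffeomorphic to the product of an interval with $\R$. Linear interpolation in these coordinates deforms $\tilde\rho$ into $\bar\rho^{\rm f}$ through a smooth family of stationary solutions of~\eqref{eq:junction},~\eqref{eq:cons}. They all equal $\bar\rho^{\rm f}$ near the junctions and outside $\omega$.

\emph{Step 5: Choice of $\lambda_0$.}
The maneuvers and the family just constructed do not depend on $\lambda_0$. They have bounded derivatives and take values in compact subsets of the sets $\cU_e$. Hence they satisfy~\eqref{eq:rate} for all large $\lambda_0$. Outside $\omega$ they equal $\bar\rho$, so the guidance there is nominal.

All these profiles are regular. Their values are flat or free, and they are free outside $\omega^\circ$. The middle of a congested corridor is active during the maneuvers, and its ends are active during the deformation. A junction with no sonic trace has active or free traces, so it satisfies one of (J1)--(J3). A sonic trace occurs only at $s=0$, and then both traces are flat by Step~3 and the choice of $(a^*,b^*)$.

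By compactness, finitely many applications of Lemma~\ref{lem:steer}(a) along the family join $\tilde\rho$ to $\bar\rho^{\rm f}$. Concatenation proves (iii). The last assertions follow from Lemmas~\ref{lem:track} and~\ref{lem:steer}(b).
\end{proof}

Call the cycle \emph{homogeneous} if $M_{e,k}$, $p_e$ and the arrivals do not depend on $e$. Then $\bar g_{k,\alpha}=(1-p)\bar\varphi_{k,\alpha}<(1-p)C_k$, so~\eqref{eq:JC} holds automatically. If the minority flows are not too small, the required lane-changing rate can also be made explicit.

\begin{proposition}\label{prop:explicit}
Let Assumption~\ref{ass:model} and~\eqref{eq:heavy} hold for an equilibrium $\bar\rho\ne\bar\rho^{\rm f}$ of a homogeneous cycle that is entirely guided. For each lane index $k$ that is congested somewhere, let $j$ be the other index, let $R_k^{\rm c}$ be the congested equilibrium density, and set $a_k=(C_k-\bar Q_k)/(1+p)$. If, for each such $k$,
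\begin{equation}\label{eq:explicit}
\lambda_0\,\chi(R_k^{\rm c})\,\bigl(\min_\alpha\bar\varphi_{j,\alpha}-a_k\bigr)\,\min_eL_e>(1-p)Va_k,
\end{equation}
then a smooth regular trajectory joins $\bar\rho$ to $\bar\rho^{\rm f}$ in finite time.
\end{proposition}
\begin{proof}
Treat these indices in turn, the more loaded one first. For $s\in[-1,1]$, add to $\bar\varphi_k$, and subtract from $\bar\varphi_j$, the vector
\[
a_k(1-s^2)\col\bigl(p+(1-p)x/L_e,\ 1-(1-p)x/L_e\bigr).
\]
This preserves~\eqref{eq:junction} and $\Phi$, and gives $y_k^2=s^2\bar y_k^2$. Take $y_k=s|\bar y_k|$ in the corridors where lane $k$ is congested, and $y_k=|s\bar y_k|$ in the others. Keep lane $j$ on its branch. In each direction, the net rate of lane changes into lane $k$ lies in $[0,(1-p)a_k/L_e]$. Since $R_k\le R_k^{\rm c}$ and $\rho_{j,\alpha}\ge(\bar\varphi_{j,\alpha}-a_k)/V$, inequality~\eqref{eq:explicit} implies~\eqref{eq:rate}.

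We obtain a $C^2$-continuous path of smooth steady states, with flat or free values because of the order chosen. They are regular, except at finitely many parameters where all lanes are free and no point is flat. Near these parameters, add to the transferred flux a small bump inside one corridor. Then $y_1-y_2$ is not constant there, which restores regularity. Lemma~\ref{lem:steer}(a) and compactness conclude the proof.
\end{proof}

\subsection{Actuator Placement}
The next result needs neither~\eqref{eq:heavy} nor a large $\lambda_0$. It also explains why guidance in Theorem~\ref{thm:main} is distributed over the congested corridors.

\begin{theorem}[Placement]\label{thm:place}
Let Assumption~\ref{ass:model} hold, let $\lambda_0>0$, and let $\bar\rho$ be an equilibrium with $\Delta_{e,k}\ne0$ in every lane. Consider the following conditions.
\begin{itemize}
\item[(P1)] $\omega$ contains every corridor that has an elliptic lane.
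\item[(P2)] $\omega$ contains at least one side of every junction across which some lane changes type.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(a)] Under (P1) and (P2), there are $T,C>0$ such that every compatible $\rho^0$ sufficiently $C^1$-close to $\bar\rho$ is stabilized by a feedback~\eqref{eq:feedback} computed from $\rho^0$. The closed loop has a unique $C^1$ solution, $\|\rho-\bar\rho\|_{C^1}\le C\|\rho^0-\bar\rho\|_{C^1}$, and $\rho(t)=\bar\rho$ for $t\ge T$.
\item[(b)] If (P1) fails, there are compatible data arbitrarily $C^1$-close to $\bar\rho$ for which no Lipschitz solution exists on any time interval, whatever the guidance. If some lane is elliptic, the same holds for any given arrangement of patch guidance.
\item[(c)] If (P1) holds and (P2) fails, then either there are compatible data arbitrarily $C^1$-close to $\bar\rho$ from which no trajectory starts, or infinitely many trajectories start from $\bar\rho$ that, for a positive time, have nominal guidance and equal $\bar\rho$ on $\omega$.
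\end{itemize}
\end{theorem}
\begin{proof}
(a) Assumption~\ref{ass:model}, (P1) and (P2) make $\bar\rho$ regular. Apply Lemma~\ref{lem:steer}(b) and then Lemma~\ref{lem:track}(a). For $t\ge T$, track $\hat\rho=\bar\rho$.

(b) We use a Hadamard-type argument; compare~\cite{Metivier}. Let lane $k$ be elliptic on an interval where the guidance does not depend on $x$, and place the origin inside that interval. Choose a complex row $l\ne0$ with $lA_k(\bar\rho_k)=cl$ and $\operatorname{Im}c<0$, and $u\in\R^2$ with $lu\ne0$. Perturb $\bar\rho_k$ by $\mu x|x|^{1/2}u$, cut off away from $0$, with $\mu>0$ small.

Suppose that a Lipschitz solution exists. By~\eqref{eq:S}, $\partial_\rho S$ is bounded uniformly in $\eta$. Hence $w=\partial_x\rho_k$ and $\partial_tw+\partial_x(A_k(\rho_k)w)$ are bounded near the origin. Test the latter against
\[
\zeta(t,x)=\beta(t,x)\,(x-ct+i\varepsilon)^{-3}\,l,
\]
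where $\beta$ is a cutoff equal to one near $(0,0)$. For $t\ge0$, the modulus $|x-ct+i\varepsilon|$ is comparable to $\varepsilon+t+|x|$. Moreover, $\partial_t\zeta+\partial_x\zeta A_k(\bar\rho_k)$ is bounded uniformly in $\varepsilon$, and $A_k(\rho_k)-A_k(\bar\rho_k)=O(t+|x|)$. Therefore
\[
\Bigl|\int\zeta(0,x)w(0,x)\dd x\Bigr|\le C+C\iint_{t\ge0}\frac{\dd t\dd x}{(\varepsilon+t+|x|)^3}=O(\varepsilon^{-1}).
\]
On the other hand, $\int_\R|x|^{1/2}(x+i)^{-3}\dd x=-i\pi\sqrt2/8$. By scaling, the integral on the left is a nonzero multiple of $\varepsilon^{-3/2}$, up to $O(1)$. This is a contradiction as $\varepsilon\to0$.

(c) Place $x=0$ at an unguided junction where a lane changes type. By (P1), both traces are passive. Let $n^\sL,n^\sR$ be the numbers of positive speeds of a lane on the two sides.

Suppose first that some lane has $n^\sL>n^\sR$. It has at most one incoming component. Eliminating it from the two linearized junction conditions leaves a nontrivial relation $\sum_j\kappa_jw_j=0$ between the outgoing characteristic components $w_j$ of $\rho-\bar\rho$. Perturb one component with $\kappa_j\neq0$ by $\mu|x|^{3/2}$, cut off away from $0$. This datum is compatible. For a $C^1$ solution, $\rho-\bar\rho=O(t+|x|)$. Thus, with $c_j$ the equilibrium speeds, $\partial_tw_j+c_j\partial_xw_j=O(t+|x|)$, and
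\[
w_j(t,0)=w_j(0,-c_jt)+O(t^2).
\]
Hence $\sum_j\kappa_jw_j(t,0)$ has exact order $t^{3/2}$, whereas~\eqref{eq:junction} makes it $O(t^2)$.

Otherwise, all lanes have $n^\sL\le n^\sR$, with strict inequality for at least one. Such a lane has at least three incoming components, two of which lie on the same side. Solve~\eqref{eq:junction} for these two, and prescribe the others as arbitrary small smooth functions vanishing to second order at $t=0$. By (H), each choice gives a solution. By finite propagation speed, it equals $\bar\rho$ outside a small neighborhood of the junction for a short time.
\end{proof}

\section{Numerical Example}\label{sec:example}
We evaluate the preceding criteria for the data of~\cite{BB}: $N=5$, $\min_eL_e=9$, $V=1.5$, $\rho^\star=6$, $M_1=0.2$, $M_2=0.3$, $p=0.67$, and
\[
(\bar g_{1,+},\bar g_{1,-},\bar g_{2,+},\bar g_{2,-})=(0.50,0.01,0.01,0.50).
\]
Then $\bar Q_1=\bar Q_2=17/11$, $C_1=2.8125$ and $C_2=1.875$. The congested density of lane~1 is about $6.27$, which exceeds $\rho^\star$. That of lane~2 is about $3.55$, which is admissible. There are thus $31$ equilibria besides $\bar\rho^{\rm f}$.

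Formula~\eqref{eq:disc} gives $\Delta_2\approx-0.050$ on the congested branch, so each of these $31$ equilibria has an elliptic lane. By Theorem~\ref{thm:place}, patch guidance cannot make any of them locally solvable, whereas guidance covering the congested corridors stabilizes each of them for every $\lambda_0>0$. Conditions~\eqref{eq:heavy} and~\eqref{eq:JC} hold, so all of them can be cleared for large $\lambda_0$.

Condition~\eqref{eq:JC} can fail after a modest change of geometry. In one corridor, replace $M_2$ by a value $M'\in[0.25,0.3]$, and let only that lane be congested. The hypotheses of Theorem~\ref{thm:main} on the parameters still hold, and~\eqref{eq:JC} reduces to
\[
0.67\Bigl(\frac{V^2}{4M'}-0.01\Bigr)<1.875-0.50,
\]
that is, to $M'>0.27276\ldots$ If the capacity of this lane is raised by $10\%$, no lane-changing rate allows its congestion to be cleared along a classical solution.

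The minority flows above are too small for Proposition~\ref{prop:explicit}. Return to the homogeneous cycle and take the arrivals $(0.40,0.11,0.11,0.40)$, which give the same throughputs and again $31$ elliptic equilibria. Then $a_2\approx0.197$, and~\eqref{eq:explicit} holds for $\lambda_0\ge0.2$. With the whole cycle guided, the rate $\lambda_0=0.35$ used in~\cite{BB} is enough to clear all of them.

\section{Conclusions and Future Works}\label{sec:conclusion}
A difference between the lane pressures lets spatially varying guidance restore well-posedness in the congested and mixed regimes. Under the hypotheses of Theorem~\ref{thm:main} and with fast lane changing, the junction inequality~\eqref{eq:JC} is the only obstruction to a shock-free return to free flow. Our proof does not estimate the clearing time, and it gives an explicit lane-changing rate only in the setting of Proposition~\ref{prop:explicit}. Equal lane loads and light loads are not covered. It also remains open whether solutions with shocks can clear a corridor when~\eqref{eq:JC} fails.

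\appendix
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:steer}}\label{app:steer}
Let $\eta^{\rm b},\eta^0,\eta^1$ be the guidances of the three steady states in case (a), and let them all equal $\bar\eta$ in case (b). Let $\mu$ be the sum over $i=0,1$ of the $C^1$ distances from $(\rho^i,\eta^i)$ to $(\rho^{\rm b},\eta^{\rm b})$. It is small by hypothesis. Write $\tilde m=m-m(\rho^1)$ and $\tilde\Phi=\Phi-\Phi(\rho^1)$, with initial values $\tilde m^0,\tilde\Phi^0$. Since $\prod_e\cT_e-I$ is invertible, there is a unique $\psi^0$, of size $O(\mu)$ in $C^2$, such that
\[
\partial_x\psi^0=-\tilde m^0,\qquad(\psi^0)^\sR=\cT(\psi^0)^\sL\ \text{ at every junction}.
\]

Cover each corridor by finitely many closed intervals, consisting alternately of active and of passive points of $\rho^{\rm b}$. Consecutive intervals overlap with positive length, and the others are disjoint. We include at least one active interval, and we label the end intervals as in a condition (J1)--(J3) satisfied by the junction. A \emph{link} is the chain of passive intervals and junctions between two successive active intervals. It either contains a passive interval or is a single (J3) junction.

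\emph{Traces on a link.}
In the first case, fix a point $x_0$ in a passive interval and let $\mathcal M$ be a neighborhood of $\rho^{\rm b}(x_0)$. In the second, let $x_0$ be the left side of the junction and let $\mathcal M$ be the set of nearby pairs of traces satisfying~\eqref{eq:junction}. In both cases $\mathcal M$ is a manifold on which the value of $\Phi$ at $x_0$ is a submersion.

Only the second case needs proof. The vectors $\col(1,1)$ and $\cT\col(1,1)$ are independent because $p<1$, so the linearization of~\eqref{eq:junction} is onto. Lane $k$ contributes the subspace $\Ran A_k^\sL\cap\cT^{-1}\Ran A_k^\sR$ to the variations of $\Phi^\sL$. A flat trace has at most one sonic lane. Hence either one lane contributes $\R^2$, or the two lanes contribute two independent lines.

\emph{Solution on a link.}
Let $T_*$ exceed the sum of the maximal crossing times of the passive intervals, and put $T_0=2T_*+1$. We first define a forward solution on $[0,T_0+1]$. In case (a), it is $\rho^0$ itself. In case (b), it is given by (H) on the passive intervals, which are coupled through (J1) junctions. At the two extremities we prescribe the incoming components as compatible affine functions of time. For a (J3) junction, it is a small $C^1$ curve in $\mathcal M$ with the initial value and velocity given by~\eqref{eq:pde} under nominal guidance. This velocity is tangent to $\mathcal M$ by compatibility.

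Using $\Phi$ as part of a coordinate system on $\mathcal M$, choose a trace $h(t)\in\mathcal M$ that follows the forward solution for $t\le T_0$, equals the trace of $\rho^1$ for $t\ge T_0+1$, and satisfies
\begin{equation}\label{eq:mass}
\int_0^\infty\tilde\Phi(h(t))\dd t=-\psi^0(x_0).
\end{equation}
Interpolate the guidance smoothly from $\eta^0$ to $\eta^1$ during $[T_0,T_0+1]$. On the passive intervals, solve~\eqref{eq:pde} by (H) with $x$ as the evolution variable, starting from $h$ at $x_0$. Each (J1) or (J2) junction is crossed by means of~\eqref{eq:junction}, since $F$ is locally invertible on its far side.

This sideways solution is defined for $t\ge T_*$. By uniqueness and finite propagation speed, it equals the forward solution on $[T_*,T_*+1]$, and it equals $\rho^1$ for $t\ge T_0+T_*+1$. Patching the two gives a solution on the link that goes from $\rho^0$ to $\rho^1$ and is $O(\mu)$-close to $\rho^{\rm b}$ in $C^1$. Its relative count
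\[
\psi^{\rm link}(t,x)=\psi^0(x)+\int_0^t\tilde\Phi(t',x)\dd t'
\]
satisfies $\partial_x\psi^{\rm link}=-\tilde m$ on the passive intervals, and is transmitted by $\cT$ at the junctions. By~\eqref{eq:mass}, it vanishes on the whole link for large $t$.

\emph{Active intervals.}
Extend $\tilde\Phi^0$ from the corridor to $\R$ with a comparable $C^1$ norm, as a constant in case (a). With a cutoff $\beta(t)$ equal to one near $0$, set
\[
\psi^{\rm mid}(t,x)=\beta(t)\Bigl(\psi^0(x)+\int_x^{x+t}\tilde\Phi^0(x')\dd x'\Bigr).
\]
If the active interval ends at a junction, say at $x=0$, the adjacent link prescribes $\psi^{\rm link}$ and $\tilde m$ there. Put
\[
h_0(t)=(\psi^{\rm link}-\psi^{\rm mid})(t,0),\qquad h_1(t)=(-\tilde m-\partial_x\psi^{\rm mid})(t,0).
\]
Both functions vanish at $t=0$ together with their first derivatives. For $h_1'$ this is~\eqref{eq:cons} at the corner, which follows from compatibility. Extend $h_1$ by zero for $t<0$. The function
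\[
\psi^{\rm end}(t,x)=\psi^{\rm mid}(t,x)+h_0(t)+\int_{t-x}^th_1(t')\dd t'
\]
is $C^2$ and has the prescribed value and gradient at $x=0$.

The counts $\psi^{\rm link},\psi^{\rm mid},\psi^{\rm end}$ are $O(\mu)$ in $C^2$, have the same initial data $(\psi,\partial_t\psi)=(\psi^0,\tilde\Phi^0)$, and vanish after a fixed time. Glue them by a partition of unity in $x$ whose transitions lie in the active intervals. On those intervals, recover $\rho$ from $(\tilde m,\tilde\Phi)=(-\partial_x\psi,\partial_t\psi)$ by Lemma~\ref{lem:flat}. The result satisfies~\eqref{eq:junction} and~\eqref{eq:cons}, and is $O(\mu)$-close to $\rho^{\rm b}$ in $C^1$. For small $\mu$, it is therefore regular and satisfies~\eqref{eq:rate}. Outside $\omega$ it coincides with the link solutions, whose guidance there is nominal. In case (a), all ingredients are smooth, and all three counts equal $\psi^0+t\tilde\Phi^0$ near $t=0$. \hfill$\blacksquare$

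\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}
The principal matrix of the closed loop is $\tilde A=A-BK$. Since $\Ran B=\ker\Pi$, the matrices of this form are exactly those with $\Pi\tilde A=\Pi A$. Fix a time $t$. For $\rho$ near $\hat\rho(t,x)$, we construct such a matrix $\tilde A(x,\rho)$ and a symmetric $W(x,\rho)>0$ for which $\tilde AW$ is symmetric.

\emph{Local choices.}
Near a passive point, we may take $\tilde A=A$. Near an active point, $J=\col(\Pi,\Pi A)$ is invertible by Lemma~\ref{lem:flat}. Choose any basis of $\R^4$ of the form $\col(u_j,c_ju_j)$, with $u_j\in\R^2$ and real $c_j\neq0$. Let $A_0$ be the constant matrix with these eigenvectors and the eigenvalues $c_j$. Its first block row is $(0,I_2)$, so $\tilde A=J^{-1}A_0J$ satisfies $\Pi\tilde A=\Pi A$. In both cases $\tilde A$ has a smooth eigenvector matrix $E$, and we take $W=EE^\top$.

\emph{Junctions.}
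We need the map $(r^\sL,r^\sR)\mapsto A^\sR r^\sR-\cT A^\sL r^\sL$ to be bijective on the incoming eigenspaces of $\tilde A$. Under (J1), this was checked in Section~\ref{sec:flat} for $\tilde A=A$.

On an active side, the vectors $J^{-1}\col(u,cu)$ with $c$ of a prescribed sign span $\R^4$. Call them candidates when $c$ has the incoming sign. Under (J2), the incoming eigenvectors of the passive side have independent images. Since $A$ is invertible on the active side, images of candidates complete them to a basis. Under (J3), the junction map is onto, as shown in Appendix~\ref{app:steer}, so some four candidates from the two sides have independent images. In either case, complete the chosen candidates on each active side to a basis, using speeds of the outgoing sign. This defines $A_0$ on that side. The closed loop is then noncharacteristic at the junction, and~\eqref{eq:junction} is solvable for its incoming components.

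\emph{Patching.}
Take a partition of unity $\beta_j(x)$ that uses only the choice just made near each corridor end, and set
\[
W=\sum_j\beta_jW_j,\qquad\tilde A=\Bigl(\sum_j\beta_j\tilde A_jW_j\Bigr)W^{-1}.
\]
Then $W^{-1}$ symmetrizes $\tilde A$, we have $\Pi\tilde A=\Pi A$, and $\tilde A=A$ outside $\omega$. The construction remains valid at nearby times. Compactness gives times $0=t_0<t_1<\cdots$ and finitely many gains $K_i$.

Let $r=\rho-\hat\rho$, $K_{-1}=0$ and $b_{-1}=0$. At each corridor end, set
\[
b_i=b_{i-1}+(K_{i-1}-K_i)\,\partial_xr\big|_{t=t_i}.
\]
This vanishes at unguided ends. Extend it from the guided ends by fixed smooth cutoffs supported in $\omega$. The right side of~\eqref{eq:feedback} is then continuous in time at the corridor ends, so the compatibility conditions hold at $t_0$ and survive each switch. For $r$ small in $C^1$,~\eqref{eq:feedback} determines a unique $\eta$.

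Applying the $H^2$ version of (H) on each time interval proves (b). For (a), if $r$ vanishes up to $t_i$, then $b_i=0$ and $\partial_tr+\tilde A\partial_xr=O(|r|)$. At the junctions, the incoming components of $r$ are bounded by a multiple of the outgoing ones. Normalize the eigenvectors near the ends so that $W^{-1}$ gives the outgoing components large weights. The boundary terms in the derivative of $\sum_e\int r^\top W^{-1}r\dd x$ are then nonpositive, and Gronwall's lemma gives $r=0$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:burst}}\label{app:burst}
Equation~\eqref{eq:cons} is invariant under dilations, so we take $\ell=1$. An outer solution supplies the required boundary flux, and a thin inner layer then corrects the rest of the trace.

\emph{Outer solution.}
Write $(m_Y,\Phi_Y)=(m,\Phi)\circ Y$ and $G(t,x)=\gamma_\varepsilon(\sqrt{t^2+x^2})$. The function $G$ is smooth, and
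\[
|x\nabla G|\le C\varepsilon,\qquad\int_\R|\partial_xG|\dd t\le C\varepsilon\int_\R\frac{x\dd t}{t^2+x^2}=C\pi\varepsilon\quad(x>0).
\]
Define
\[
\psi^{\rm o}(t,x)=\int_{-1}^t\Phi_Y(G(t',x))\dd t'-x\,m_Y(G(t,x)).
\]
Then $(-\partial_x\psi^{\rm o},\partial_t\psi^{\rm o})=(m_Y,\Phi_Y)(G)+O(\varepsilon)$, and the error vanishes at $x=0$. For small $\varepsilon$, Lemma~\ref{lem:flat} gives a flat solution $\rho^{\rm o}$ of~\eqref{eq:cons} with $\rho^{\rm o}(t,0)=Y(|s_\varepsilon(t)|)$. It equals $Y(1)$ for $t\le-1$ and for $x\ge1$. For $t\ge1$, it is stationary and equals $Y(1)+O(\varepsilon)$. From now on $\varepsilon$ is fixed.

\emph{Changing the flux of a state.}
For $\rho$ near the range of $\Lambda$ and small $Z\in\R^2$, we construct a state $\Psi(\rho,Z)$, depending smoothly on its arguments, with
\begin{equation}\label{eq:Psi}
\Psi(\rho,0)=\rho,\qquad\Phi(\Psi(\rho,Z))=\Phi(\rho)+Z,\qquad\det\partial_Z(m\circ\Psi)<0.
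\end{equation}
By compactness, there is $c>0$ such that the values of $\Lambda$ with $|y_1-y_2|\le3c$ are free. Let $\kappa\in[0,1]$ be a smooth function of $y_1-y_2$, equal to one on $[-2c,2c]$ and supported in $(-3c,3c)$. For a free state, let $H(\rho,Z)=A_1^{-1}Z+O(|Z|^2)$ be the increment of $\rho_1$ that increases $D\varphi_1$ by $Z$.

Where $|y_1-y_2|<2c$, set $\Psi=\col(\rho_1+H,\rho_2)$. Where $|y_1-y_2|>c$, use Lemma~\ref{lem:flat} to define $\Psi$ as the state near $\rho$ with flux $\Phi(\rho)+Z$ and with
\[
m(\Psi)=m(\rho)+\kappa H+(1-\kappa)DZ.
\]
The two definitions agree on their overlap for small $Z$. At $Z=0$,
\[
\partial_Z(m\circ\Psi)=\bigl(\kappa(DA_1)^{-1}+(1-\kappa)I_2\bigr)D.
\]
For a free lane, $DA_1$ has the positive eigenvalues $v_1$ and $Vy_1$. This proves~\eqref{eq:Psi}.

\emph{Inner layer.}
For small $\delta>0$ and $\xi=x/\delta\in[0,1]$, we seek a solution
\[
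\rho^{\rm i}=\Psi\bigl(\Lambda(s_\varepsilon(t),\xi),Z\bigr),\qquad Z|_{\xi=0}=0.
\]
The function $\Lambda(s_\varepsilon(t),\xi)$ is smooth, because $s_\varepsilon$ vanishes near $0$, and its flux $\Phi$ does not depend on $\xi$. In the variable $\tau=t/\delta$, equation~\eqref{eq:cons} therefore reads
\[
\partial_\xi Z+\partial_Z(m\circ\Psi)\,\partial_\tau Z=-\delta\,\partial_\rho(m\circ\Psi)\,\partial_t\bigl[\Lambda(s_\varepsilon(t),\xi)\bigr].
\]
By~\eqref{eq:Psi}, this $2\times2$ system is strictly hyperbolic with $\xi$ as the evolution variable, uniformly in $\delta$. Its coefficients have uniformly bounded derivatives, and its source is $O(\delta)$ and vanishes for $|t|\ge1$. By (H), it has a smooth solution $Z=O(\delta)$ for $0\le\xi\le1$, which vanishes for $|t|\ge1+C\delta$.

\emph{Matching.}
The solutions $\rho^{\rm i}$ and $\rho^{\rm o}$ have the same flux at $x=0$. Hence $\rho^{\rm i}$ has a count $\psi^{\rm i}$ equal to $\psi^{\rm o}$ at $x=0$. For $\delta/2\le x\le\delta$, both solutions equal $Y(|s_\varepsilon(t)|)+O(\delta)$. It follows that $h(t)=(\psi^{\rm i}-\psi^{\rm o})(t,\delta)$ is $O(\delta)$ in $C^1$. On the same strip, $\psi^{\rm i}-\psi^{\rm o}-h$ is $O(\delta^2)$ and has gradient $O(\delta)$. Let $\beta$ be a cutoff equal to one on $[0,\frac23]$ and supported in $[0,1)$, and set
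\[
\psi=\psi^{\rm o}+\beta(x/2)\,h(t)+\beta(x/\delta)\,(\psi^{\rm i}-\psi^{\rm o}-h).
\]
For $x\le2\delta/3$, we have $\psi=\psi^{\rm i}$ and we take $\rho=\rho^{\rm i}$. For $x\ge\delta/2$, we have $\nabla\psi=\nabla\psi^{\rm o}+O(\delta)$ and we recover $\rho$ by Lemma~\ref{lem:flat}. For small $\delta$, the two definitions agree on their overlap, and all values are flat or free.

Property (a) holds because $Z|_{\xi=0}=0$. Property (b) holds because $\psi=\psi^{\rm o}$ for $t\le-2$ and for $x\ge2$. For $t\ge2$, we have $Z=0$ and $\partial_t\psi=\Phi_Y(1)$, which gives (c) once $\delta$ is small enough. \hfill$\blacksquare$

\end{document}
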